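\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\norm}[1]{\Vert #1 \Vert}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\du}{\mathrm{d}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\fqst}{f_{\mathrm{QST}}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{Tr}

\begin{document}

\title{A Uniqueness Result for the Matrix Exponentiated Gradient Method with Armijo Line Search}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
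Every quantum Fisher metric extends the exponentiated gradient method from probability vectors to density matrices.
The extension given by the Kubo--Mori metric is mirror descent with the von Neumann entropy, which converges with Armijo line search by a theorem of Li, Riofr\'{\i}o, and Cevher.
We prove that their theorem holds for no other metric in the family.
Each of the others fails on a convex function that has a bounded gradient and is smooth relative to the von Neumann entropy, in every dimension $d \geq 4$.
We also show that an integral test on the metric decides exactly whether the method minimizes all linear functions, and whether it solves all instances of one-qubit state tomography.
For the power-mean and Wigner--Yanase--Dyson metrics, we determine which ones solve state tomography in all dimensions.
\end{abstract}

\section{Introduction}

Let $f$ be a convex function of a $d \times d$ Hermitian matrix.
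We study the problem
\begin{equation}
f^\star = \min \{ f(x) \mid x \in \D \}, \qquad \D := \{ x \in \mathbb{C}^{d \times d} \mid x \geq 0, \ \tr x = 1 \}. \tag{P}
\end{equation}
Write $\D_+$ for the positive definite elements of $\D$.
From $x \in \D_+$, the matrix exponentiated gradient method \cite{TRW} with step size $\alpha$ moves to
\begin{equation}
c^{-1} \exp ( \log x - \alpha G ), \qquad G := \nabla f(x), \label{eq_meg}
\end{equation}
where $c$ makes the trace one.
This is mirror descent with the negative von Neumann entropy $h(x) := \tr ( x \log x )$.
Li, Riofr\'{\i}o, and Cevher \cite{LRC} proved that, with Armijo line search, its function values tend to $f^\star$ whenever $f$ is locally smooth relative to $h$.
Their main application is the following.

\begin{example} \label{exp_qst}
In maximum-likelihood \emph{quantum state tomography} (QST), the data are non-zero matrices $M_1, \ldots, M_n \geq 0$, and the objective is $\fqst(x) := - \sum_i \log \tr ( M_i x )$.
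\end{example}

In \cite{LRC}, the rule \eqref{eq_meg} is motivated as the matrix version of the exponentiated gradient method on the simplex.
There are, however, many matrix versions.
For instance,
\begin{equation}
c^{-1} \eu^{-\alpha G/2} \, x \, \eu^{-\alpha G/2} \qquad \text{and} \qquad c^{-1} \bigl( \eu^{-\alpha G/4} \, x^{1/2} \, \eu^{-\alpha G/4} \bigr)^2 \label{eq_others}
\end{equation}
both equal \eqref{eq_meg} when $G$ commutes with $x$.
The first agrees to first order with the diluted $R \rho R$ algorithm \cite{RHKL}, a competitor in the experiments of \cite{LRC}.
The reason for this variety is geometric.
The vector method follows the Fisher metric, and the Fisher metric has a whole family of quantum extensions, indexed by means $m(a,b)$ of two positive numbers \cite{Petz}.
The rule \eqref{eq_meg} belongs to the logarithmic mean.

We ask for which means the convergence theorem of \cite{LRC} remains true.
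The answer is that it singles out the logarithmic mean.

\subsection{Related work}

Our step freezes the gradient and follows the resulting Riemannian gradient flow.
This is the ``mirrorless mirror descent'' of Gunasekar, Woodworth, and Srebro \cite{GWS}.
They proved convergence for smooth strongly convex objectives when the metric is uniformly comparable to the Euclidean one, which no quantum Fisher metric is.
Ciaglia \cite{Ciaglia} identified the curves \eqref{eq_meg} and \eqref{eq_others} as gradient flows of linear functions.
Sasaki and Miyahara \cite{SM} compared natural gradient methods across means, and showed that a larger mean gives a larger first-order decrease in one step.
That comparison does not address the limit of the iterates.

Alvarez, Bolte, and Brahic \cite{ABB} showed that Lyapunov functions of Bregman type exist only for Hessian metrics.
Among monotone quantum metrics, only the Kubo--Mori metric makes the exponential and mixture connections dual \cite{GS}.
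These facts explain why the usual \emph{proof} of convergence does not extend to other means, and they suggested Lemma \ref{lem_spiral} below.
They do not decide whether the \emph{conclusion} extends, since non-Hessian metrics can give convergent methods \cite{GWS}.

Muramatsu \cite{Muramatsu} showed that affine scaling for semidefinite programming can converge to a non-optimal point.
The first statement of our Theorem \ref{thm_test} is a phenomenon of the same kind.
Oberender \cite{Oberender} constructed non-optimal fixed points of the $R \rho R$ iteration.
Bolte and Pauwels \cite{BP} constructed a mirror descent sequence that does not converge; their example concerns the iterates, whereas ours concerns the function values.

\subsection{Contributions}

Theorem \ref{thm_unique} is a converse to the theorem of \cite{LRC}.
For every mean other than the logarithmic one, however close to it, we give an objective on which the method fails.
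The objective satisfies both classical hypotheses of mirror descent, namely a bounded gradient and global relative smoothness.
The failure occurs for every choice of step sizes below a prescribed bound, and in infinitely many dimensions it occurs from the initial point $I/d$.

Theorem \ref{thm_test} concerns objectives with a locally Lipschitz gradient, such as $\fqst$.
There the relevant condition is $\int_0^1 m(1,t) \, \du t / t = \infty$.
It is necessary for convergence in every dimension $d \geq 2$.
It is sufficient for one qubit, for linear objectives, and for runs of finite length.
We are not aware of an earlier version of either characterization.

\section{Natural Gradient Descent with Armijo Line Search} \label{sec_method}

We write $\ip{A}{B} := \tr (AB)$ for Hermitian matrices, and $\norm{\cdot}$ for the Frobenius norm.
Eigenvalues are ordered as $\lambda_1 \geq \cdots \geq \lambda_d$.

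\begin{definition}
A \emph{mean} is a function $m : (0,\infty)^2 \to (0,\infty)$ that is symmetric, homogeneous of degree one, non-decreasing in each argument, and satisfies $m(1,1) = 1$.
For $x > 0$, the operator $J_x$ on Hermitian matrices is defined in an eigenbasis of $x$ by
\[
(J_x A)_{ij} := m(\lambda_i, \lambda_j) A_{ij}.
\]
\end{definition}

The associated metric is $\ip{H}{J_x^{-1} H}$.
Petz's monotone metrics are those for which $m(1,\cdot)$ is operator monotone \cite{Petz}; we do not need this restriction.
The logarithmic mean $\ell(a,b) := (a-b)/(\log a - \log b)$ gives the Kubo--Mori metric.
For $m = \ell$, the operator $J_x^{-1} = \nabla^2 h(x)$ is the derivative of the matrix logarithm at $x$.

For every mean, $J_x$ is self-adjoint, $J_{cx} = c J_x$ for $c>0$, and $J_x A = xA$ if $A$ commutes with $x$.
If $x$ and $A$ are block diagonal, $J_x A$ is computed block by block.
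Since $\min(a,b) \leq m(a,b) \leq \max(a,b)$,
\begin{equation}
\lambda_d \norm{A}^2 \leq \ip{A}{J_x A} \leq \lambda_1 \norm{A}^2, \qquad \ip{A}{J_x A} \leq 2 \tr (x A^2). \label{eq_bounds}
\end{equation}

Given $x \in \D_+$ and $G := \nabla f(x)$, we define $x(\alpha) := \rho(\alpha)$, where
\begin{equation}
\dot{\rho} = - J_\rho S, \qquad S := G - \ip{G}{\rho} I, \qquad \rho(0) = x. \label{eq_flow}
\end{equation}
The mean $\ell$ gives \eqref{eq_meg}.
The means $(a+b)/2$ and $(\sqrt{a} + \sqrt{b})^2/4$, of the Bures and Wigner--Yanase metrics, give the two rules in \eqref{eq_others}.

Call an ordered eigenbasis of $\rho$ \emph{adapted} if the compression of $S$ to each eigenspace of $\rho$ is diagonal with non-decreasing entries.
The following facts are proved in Appendix \ref{app_basic}.

\begin{lemma} \label{lem_basic}
The map $x \mapsto J_x$ is locally Lipschitz, and \eqref{eq_flow} has a unique solution, which stays in $\D_+$ for all $t \geq 0$.
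In an adapted basis, the right derivative of $\log \lambda_i(\rho)$ is $-S_{ii}$.
With $\omega := \ip{S}{J_\rho S}$, we have
\begin{equation}
\norm{\dot{\rho}}^2 \leq \omega, \qquad \ip{G}{x - x(\alpha)} = \int_0^\alpha \omega \, \du t. \label{eq_energy}
\end{equation}
\end{lemma}

\begin{algorithm}[t]
\caption{Natural Gradient Descent with Armijo Line Search}
\label{alg}
\begin{algorithmic}[1]
\Require a mean $m$, $\bar{\alpha} > 0$, $r, \tau \in (0,1)$, $x_0 \in \D_+$
\For{$k = 0, 1, \ldots$}
\State $\alpha_k \leftarrow$ the largest $\alpha \in \{ \bar{\alpha}, r \bar{\alpha}, r^2 \bar{\alpha}, \ldots \}$ such that
\Statex \qquad\qquad $f(x_k(\alpha)) \leq f(x_k) + \tau \ip{\nabla f(x_k)}{x_k(\alpha) - x_k}$
\State $x_{k+1} \leftarrow x_k(\alpha_k)$
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg} combines this step with the Armijo rule used in \cite{LRC}.
The search is finite if $f$ is differentiable on $\D_+$.
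Indeed, the left side of the test minus the right side vanishes at $\alpha = 0$ and has derivative $-(1-\tau)\omega(0)$ there; if $\omega(0) = 0$, then $x_k(\alpha) = x_k$ for all $\alpha$.

For any step sizes, put $t_k := \alpha_0 + \cdots + \alpha_{k-1}$.
Joining the arcs \eqref{eq_flow} gives one path $\rho(t)$ with $\rho(t_k) = x_k$, driven by $G(t) := \nabla f(x_k)$ on $[t_k, t_{k+1})$.
We use $S(t)$ and $\omega(t)$ accordingly.

\section{The Non-Freezing Condition}

Near a pure state, the leading eigenvector of $\rho$ turns at a speed of order at most $m(\lambda_1, \lambda_2)$, while $\lambda_2$ may decay exponentially in time.
The next condition says that this bound still allows an unlimited amount of turning.

\begin{definition}
Let $\mu(s) := m(1, \eu^{-s})$, a non-increasing function of $s \geq 0$.
The mean $m$ is \emph{non-freezing} if
\[
\int_0^\infty \mu(s) \, \du s = \int_0^1 m(1,t) \frac{\du t}{t} = \infty,
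\]
and \emph{freezing} otherwise.
It is \emph{regular} if $\mu(\infty) := \lim_{s \to \infty} \mu(s) > 0$.
\end{definition}

Regularity is the known condition for a monotone metric to extend to the pure states \cite{PS}.
The non-freezing condition is strictly weaker.

\begin{example}
The logarithmic mean has $\mu(s) = (1 - \eu^{-s})/s$.
It is not regular.
It is non-freezing, but its integral diverges only logarithmically.
\end{example}

\begin{example} \label{exp_power}
The power mean $((a^p + b^p)/2)^{1/p}$ is regular for $p > 0$.
For $p \leq 0$ it is freezing, because $\mu(s) \leq \eu^{-s/2}$.
Here $p = 0$ is the geometric mean, and $p = -1$ gives the right logarithmic derivative metric.
\end{example}

\begin{example} \label{exp_wyd}
The Wigner--Yanase--Dyson means \cite{HP} are
\[
\frac{\beta (1-\beta) (a-b)^2}{(a^\beta - b^\beta)(a^{1-\beta} - b^{1-\beta})}, \qquad -1 \leq \beta \leq 2.
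\]
They are regular for $0 < \beta < 1$, and equal $\ell$ in the limits $\beta = 0, 1$.
For all other $\beta$, the function $\mu$ decays exponentially, so they are freezing.
\end{example}

\section{Main Results}

Call a convex function $f$ \emph{standard} if it is finite and continuous on $\D$, continuously differentiable on $\D_+$ with a bounded gradient, and smooth relative to $h$.
The last condition means that $Lh - f$ is convex on $\D_+$ for some $L > 0$.

\begin{theorem} \label{thm_unique}
Fix a mean $m$ and parameters $\bar{\alpha}, r, \tau$.
\begin{enumerate}
\item If $m = \ell$, then Algorithm \ref{alg} satisfies $f(x_k) \to f^\star$ for every $d$, every standard $f$, and every $x_0 \in \D_+$.
\item If $m \neq \ell$, then for every $d \geq 4$ there are a standard $f$ and a point $x_0 \in \D_+$ such that
\[
f^\star < 0 < f(x_k) \quad \text{for all } k,
\]
for every sequence of step sizes in $(0, \bar{\alpha}]$, in particular that of Algorithm \ref{alg}.
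\item For infinitely many $d$, Statement 2 holds with $x_0 = I/d$.
\end{enumerate}
\end{theorem}

Statement 1 is the globally smooth case of \cite[Theorem 1]{LRC}; the other two are new.
The failure is not due to measuring smoothness in the wrong metric: our $f$ is smooth relative to the metric of every mean (Lemma \ref{lem_standard}).
It is not differentiable at certain boundary points of $\D$, which the hypotheses of \cite{LRC} permit.
The second theorem treats a class that excludes this and contains $\fqst$.

\begin{assumption} \label{assump}
The function $f$ is closed and convex, $\dom f$ is open in the space of Hermitian matrices and contains $\D_+$, and $\nabla f$ is locally Lipschitz on $\dom f$.
\end{assumption}

\begin{theorem} \label{thm_test}
Let $d \geq 2$, and let $f$ satisfy Assumption \ref{assump}.
\begin{enumerate}
\item Let $m$ be freezing.
Let $v$ be a unit vector such that $vv^* \in \dom f$ and
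\begin{equation}
w^* \nabla f(vv^*) w > v^* \nabla f(vv^*) v \quad \text{for all unit vectors } w \perp v. \label{eq_stable}
\end{equation}
Then $vv^*$ is stable, whether or not it is optimal: for every neighborhood of $vv^*$, all runs from $x_0 \in \D_+$ close enough to $vv^*$ stay in that neighborhood, whatever the step sizes.
\item If $m$ is non-freezing and $d = 2$, every run of Algorithm \ref{alg} satisfies $f(x_k) \to f^\star$.
\item If $m$ is non-freezing, every run of Algorithm \ref{alg} with $\sum_k \norm{\nabla f(x_{k+1}) - \nabla f(x_k)} < \infty$ satisfies $f(x_k) \to f^\star$.
\item If $m$ is regular and $f$ is real analytic on $\dom f$, every run of Algorithm \ref{alg} converges to a minimizer.
\end{enumerate}
\end{theorem}

\section{Proof of Theorem \ref{thm_unique}}

Assume $m \neq \ell$.
We first find a periodic gradient that shrinks a $2 \times 2$ block of the iterate to zero, although this gradient always favors increasing the block's $(1,1)$ entry.
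We then build a convex function that produces such a gradient.
One scalar coordinate serves as a clock, and a penalty keeps the block near the shrinking orbit.

\begin{lemma} \label{lem_spiral}
There is a smooth periodic curve $Z(s)$ of positive definite $2 \times 2$ matrices, with $Z(0) = I$, such that
\begin{equation}
A := J_Z^{-1} (2Z - Z') \quad \text{satisfies} \quad A_{11}(s) = -1 \text{ for all } s. \label{eq_spiral}
\end{equation}
Here $A_{11}$ refers to the standard basis.
\end{lemma}

\begin{proof}
Since $\ell(\eu^u, \eu^{-u}) = (\sinh u)/u$, homogeneity gives $u_0 > 0$ with
\[
\kappa := \frac{\sinh u_0}{m(\eu^{u_0}, \eu^{-u_0})} \neq u_0.
\]
Consider the loop $W$ formed by the two arcs
\begin{align*}
& \diag(\eu^u, \eu^{-u}), && -u_0 \leq u \leq u_0, \\
& (\cosh u_0) I + (\sinh u_0) R_\theta, && 0 \leq \theta \leq \pi, \qquad R_\theta := \begin{pmatrix} \cos\theta & \sin\theta \\ \sin\theta & -\cos\theta \end{pmatrix}.
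\end{align*}
On the first arc, $J_W^{-1} \du W = \diag(1,-1) \, \du u$.
On the second, $\du R_\theta$ anticommutes with $R_\theta$, so it is off-diagonal in the eigenbasis of $W$, and $J_W^{-1} \du W = \kappa \, \du R_\theta$.
Hence
\[
\oint (J_W^{-1} \du W)_{11} = 2 u_0 - 2 \kappa \neq 0.
\]
Orient the loop so that this integral is positive, and call its value $3T$.
Parametrize it smoothly with period $T$ and $W(0) = I$, pausing at the two corners.
Then $w := (J_W^{-1} W')_{11}$ is smooth.
Put
\[
a(s) := \int_0^s (w - 1), \qquad Z(s) := \eu^{2s - a(s)} W(s).
\]
As $a(s+T) = a(s) + 2T$, the curve $Z$ has period $T$.
By homogeneity, $A = J_W^{-1}(a' W - W') = a' I - J_W^{-1} W'$, so $A_{11} = a' - w = -1$.
\end{proof}

\subsection{Proof of Statement 2}

Let $U := \diag(1,0)$.
By \eqref{eq_spiral}, $\norm{A + NU}^2 = \norm{A}^2 - 2N + N^2$ for any number $N$.
We can therefore fix a large $N$ and a number $K$ with
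\begin{equation}
K_0 := \max_s \norm{A(s) + NU} < K < N. \label{eq_KN}
\end{equation}
Define $\Gamma(z) := z^2 Z(-\log|z|)$ for real $z \neq 0$, and $\Gamma(0) := 0$.
Periodicity gives $\norm{\Gamma^{(j)}(z)} \leq C|z|^{2-j}$ for $j = 0,1,2$ and $z \neq 0$.
In particular, $\Gamma$ has a Lipschitz derivative on $\mathbb{R}$.

Let $\sigma$ be any diagonal $d \times d$ matrix whose last two diagonal entries are $0$ and whose other diagonal entries are $\pm 1$, with both signs present.
For Hermitian $x$, let $z := \ip{\sigma}{x}$, and let $X$ be the lower right $2 \times 2$ block of $x$.
For a small $\varepsilon > 0$, define
\begin{equation}
f(x) := \frac{z^2}{2} + K \sqrt{\varepsilon^4 z^4 + \norm{X - \varepsilon \Gamma(z)}^2} - N X_{11}. \label{eq_f}
\end{equation}

\begin{lemma} \label{lem_standard}
For small $\varepsilon$, the function \eqref{eq_f} is standard, and $f^\star \leq K - N < 0$.
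Moreover, there is $L$ such that, for the operator $J$ of every mean, the second derivative of $f$ along any segment in $\D_+$ with direction $H$ is at most $L \ip{H}{J_x^{-1} H}$, at all but at most one point $x$ of the segment.
\end{lemma}

\begin{proof}
The square root is the Euclidean norm of $P := (\varepsilon^2 z^2, X - \varepsilon \Gamma(z))$.
So $f$ is the maximum, over $b \geq 0$ and Hermitian $Q$ with $b^2 + \norm{Q}^2 \leq 1$, of
\[
\Bigl[ \frac{z^2}{2} - K \varepsilon \ip{Q}{\Gamma(z)} \Bigr] + K b \varepsilon^2 z^2 + \ip{KQ - NU}{X}.
\]
Each of these functions is convex once $K \varepsilon \sup \norm{\Gamma''} \leq 1$.
Thus $f$ is convex and finite everywhere, hence Lipschitz near $\D$.
It is continuously differentiable on $\D_+$, since $P \neq 0$ there.
Its value at $0 \oplus U \in \D$ is $K - N$.

In the rest of this proof, constants may depend on $\varepsilon$.
From $\norm{P} \geq \varepsilon^2 z^2$ and $\norm{P} \geq \norm{X} - C z^2$, we get $\norm{P} \geq c (z^2 + \norm{X})$.
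Let $\zeta := \ip{\sigma}{H}$, and let $\Xi$ be the lower right block of $H$.
Along the segment, except at a possible isolated zero of $z$, we have $\norm{P'} \leq C(|z\zeta| + \norm{\Xi})$ and $\norm{P''} \leq C\zeta^2$.
Therefore
\[
f'' \leq \zeta^2 + K \Bigl( \frac{\norm{P'}^2}{\norm{P}} + \norm{P''} \Bigr) \leq C \Bigl( \zeta^2 + \frac{\norm{\Xi}^2}{\norm{X}} \Bigr).
\]
By Cauchy--Schwarz and \eqref{eq_bounds}, $\ip{Q}{H}^2 \leq 2 \tr(xQ^2) \ip{H}{J_x^{-1}H}$ for every Hermitian $Q$ and every mean.
The choices $Q = \sigma$ and $Q = 0 \oplus \Xi$ show that $\zeta^2$ and $\norm{\Xi}^2/\norm{X}$ are both at most $2\ip{H}{J_x^{-1}H}$.
This proves the last claim.
Its case $m = \ell$ says that $Lh - f$ is convex.
\end{proof}

For $z > 0$, define the clock $s$, the tracking error $E$, and its squared size $q$ by
\[
s := -\log z, \qquad E := \frac{X}{\varepsilon z^2} - Z(s), \qquad q := \ip{E}{J_{Z(s)}^{-1} E}.
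\]
Let $\mathcal{T}$ be the set of states $\diag(p) \oplus X \in \D_+$ with $0 < z \leq \varepsilon$ and $q \leq \varepsilon$.
It is non-empty: take $z$ small and $X = \varepsilon \Gamma(z)$, and choose $p$ accordingly, using that $\sigma$ has both signs.

\begin{lemma} \label{lem_trap}
For all small $\varepsilon$, independently of $d$ and $\sigma$, the function $f$ is positive on $\mathcal{T}$, and $x(\alpha) \in \mathcal{T}$ whenever $x \in \mathcal{T}$ and $0 \leq \alpha \leq \varepsilon$.
\end{lemma}

\begin{proof}
Here all constants depend only on $m$, $Z$, $K$, and $N$.
By periodicity, $q$ is comparable to $\norm{E}^2$.
On $\mathcal{T}$ we thus have $\norm{E} = O(\sqrt{\varepsilon})$ and $\norm{X} = O(\varepsilon z^2)$, so $f \geq z^2 (1/2 - O(\varepsilon)) > 0$.

Fix $x \in \mathcal{T}$, and mark its coordinates with the subscript $0$.
Differentiating \eqref{eq_f} gives $G = g\sigma + (0 \oplus B)$, where
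\[
g = z_0 (1 + O(\varepsilon)), \qquad B = \frac{K E_0}{\sqrt{\varepsilon^2 + \norm{E_0}^2}} - NU.
\]
The estimate for $g$ uses $\norm{\partial_z P} = O(\varepsilon z_0)$.
The flow \eqref{eq_flow} preserves the form $\diag(p) \oplus X$, and gives
\[
\dot{z} = -g(1 - \tr X) + \ip{G}{\rho} z, \qquad \dot{X} = -J_X B + \ip{G}{\rho} X,
\]
with $\ip{G}{\rho} = gz + \ip{B}{X} = O(1)$.
So $|\dot{z}| \leq C(z_0 + |z|)$ and $\norm{\dot{X}} \leq C\norm{X}$.
For $0 \leq t \leq \varepsilon$, Gr\"{o}nwall's inequality yields $z = z_0(1 + O(\varepsilon))$ and $\norm{X - X_0} = O(\varepsilon)\norm{X_0}$.
Consequently $\tr X$ and $\ip{G}{\rho}$ are $O(\varepsilon^2)$, and
\[
E = E_0 + O(\varepsilon), \qquad \dot{s} = 1 + O(\varepsilon).
\]
In particular, $z$ stays positive and decreases.
By homogeneity and local Lipschitz continuity of $J$, and by \eqref{eq_spiral},
\begin{align*}
\dot{E} &= -J_{Z+E} B + (\ip{G}{\rho} + 2\dot{s})(Z + E) - \dot{s} Z' \\
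&= -J_Z (B - A) + O(\sqrt{\varepsilon}).
\end{align*}
The map $s \mapsto J_{Z(s)}^{-1}$ is Lipschitz.
So $q$ is Lipschitz in $t$, and almost everywhere
\[
\dot{q} = -2\ip{E}{B - A} + O(\varepsilon).
\]
Whenever $q \geq \varepsilon/2$, we have $\norm{E} \geq c\sqrt{\varepsilon}$, and hence $B = KE/\norm{E} - NU + O(\sqrt{\varepsilon})$.
At almost all such times, \eqref{eq_KN} gives
\[
\dot{q} \leq -2(K - K_0)\norm{E} + O(\varepsilon) \leq -2c(K - K_0)\sqrt{\varepsilon} + O(\varepsilon) < 0.
\]
Thus $q$ cannot rise above $\varepsilon$.
\end{proof}

Fix $\varepsilon$ as in the two lemmas, and take $x_0 \in \mathcal{T}$.
A step of size $\alpha \leq \bar{\alpha}$ for the objective $(\varepsilon/\bar{\alpha}) f$ is a step of size at most $\varepsilon$ for $f$.
All iterates for this objective therefore lie in $\mathcal{T}$, where it is positive, while its minimum is negative. \qed

\subsection{Proof of Statement 3}

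It suffices to arrange $I/d \in \mathcal{T}$.
For a large integer $j$, put $z_j := \eu^{-jT}$ and $d := \lceil 1/(\varepsilon z_j^2) \rceil$.
Choose the signs in $\sigma$ so that $|\tr \sigma - d z_j| \leq 1$.
At $x = I/d$ we have $z = (\tr \sigma)/d$ and $X = I/d$.
As $j \to \infty$, we have $d z_j \to \infty$, so $z/z_j \to 1$.
Hence $z \to 0$, $X/(\varepsilon z^2) \to I$, and $Z(s) \to Z(0) = I$.
It follows that $q \to 0$, and $I/d \in \mathcal{T}$ for all large $j$. \qed

\section{Proof of Theorem \ref{thm_test}}

In this section, matrix entries refer to an adapted eigenbasis of $\rho(t)$, and
\[
a(t) := \log ( \lambda_1(\rho(t)) / \lambda_2(\rho(t)) ).
\]
By Lemma \ref{lem_basic}, $a$ is locally Lipschitz with right derivative $S_{22} - S_{11}$.
The line search enters mainly through the following lemma, proved in Appendix \ref{app_armijo}.

\begin{lemma} \label{lem_armijo}
Under Assumption \ref{assump}, every run of Algorithm \ref{alg} has $t_k \to \infty$, bounded $G(t)$, and $\int_0^\infty \omega \, \du t < \infty$.
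If $f(x_k) \not\to f^\star$, there is $\delta > 0$ such that
\begin{equation}
\lambda_{\min}(S(t)) \leq -\delta \quad \text{for all large } t. \label{eq_delta}
\end{equation}
\end{lemma}

\subsection{Proof of Statement 1}

Let $\mathcal{N}$ be an open ball around $vv^*$.
By \eqref{eq_stable} and continuity, if $\mathcal{N}$ is small enough, there are $c, C > 0$ with the following property.
For all $x, \rho \in \mathcal{N} \cap \D_+$, the matrix $G = \nabla f(x)$ satisfies $\norm{G} \leq C$ and, in any ordered eigenbasis of $\rho$, $G_{22} - G_{11} \geq c$.

Until the path leaves $\mathcal{N}$, we therefore have $a(t) \geq a(0) + ct$.
For $(i,j) \neq (1,1)$, monotonicity gives $m(\lambda_i, \lambda_j) \leq m(\lambda_1, \lambda_2) \leq \mu(a)$, so $|\dot{\rho}_{ij}| = O(\mu(a))$.
The same bound holds for $\dot{\rho}_{11}$, because $\tr \dot{\rho} = 0$.
The length of the path before it leaves $\mathcal{N}$ is thus at most a constant times $\int_{a(0)}^\infty \mu$.
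This tends to zero as $x_0 \to vv^*$, since $a(0) \to \infty$ and $m$ is freezing.
So the path never leaves $\mathcal{N}$ if $x_0$ is close enough to $vv^*$. \qed

\subsection{Proof of Statement 2}

Suppose that \eqref{eq_delta} holds, and consider only large $t$.
Since $\ip{S}{\rho} = 0$, we have $S_{11} = -\lambda_2 \dot{a}$ and $S_{22} = \lambda_1 \dot{a}$.
As $\dot{a}$ is bounded, there is $a_0 > 0$ such that $|S_{11}| \leq \delta/2$ whenever $a \geq a_0$.
If $a \geq a_0$ and $\dot{a} \geq 0$, then
\[
-\delta \geq \lambda_{\min}(S) \geq \min(S_{11}, S_{22}) - |S_{12}| \geq -\delta/2 - |S_{12}|,
\]
so $\omega \geq 2\lambda_1 \mu(a) |S_{12}|^2 \geq \mu(a)\delta^2/4$.
Hence $\mu(a)\dot{a} \leq C\omega$ whenever $a \geq a_0$.
Since $\omega$ is integrable,
\[
\int_{a_0}^{\max(a(t), a_0)} \mu(s) \, \du s
\]
is bounded in $t$.
The non-freezing condition now shows that $a(t)$ is bounded.
Then $\lambda_2$ is bounded away from zero, and \eqref{eq_bounds} gives $\omega \geq \lambda_2 \delta^2$.
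This contradicts the integrability of $\omega$. \qed

\subsection{Proof of Statement 3}

For a general mean, no Bregman divergence is available.
We use instead that every convex spectral function of the unnormalized $\log \rho$ is convex in time during each step.
Let
\[
Y(t) := \log \rho(t) - \Bigl( \int_0^t \ip{G}{\rho} \Bigr) I,
\]
with eigenvalues $y_1 \geq \cdots \geq y_d$.
Their right derivatives are $-G_{ii}$, so $|y_i - y_j| \leq C(1+t)$.
Differentiating the logarithm gives $\dot{Y} = -\Psi G$, where
\[
(\Psi G)_{ij} := \psi(|y_i - y_j|) G_{ij}, \qquad \psi(s) := \frac{s \mu(s)}{1 - \eu^{-s}}, \quad \psi(0) := 1.
\]

\begin{lemma} \label{lem_convex}
Let $\Phi$ be a smooth convex function on Hermitian matrices, invariant under unitary conjugation.
Write $\nabla \Phi(Y) = \diag(\phi_1, \ldots, \phi_d)$ in the adapted basis.
Then $V := -\ip{\nabla\Phi(Y)}{G}$ is the right derivative of $\Phi(Y(t))$, and on each interval $(t_k, t_{k+1})$,
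\begin{equation}
\dot{V} \geq \sum_{y_i \neq y_j} \frac{\phi_i - \phi_j}{y_i - y_j} \, \psi(|y_i - y_j|) \, |G_{ij}|^2 \geq 0. \label{eq_convex}
\end{equation}
\end{lemma}

\begin{proof}
By invariance, $\nabla\Phi(Y)$ is scalar on each eigenspace of $Y$.
It is therefore fixed by the self-adjoint operator $\Psi$, which proves the first claim.
Between updates, $\dot{V} = \ip{G}{\nabla^2\Phi(Y) \Psi G}$.

We recall the structure of this Hessian (see also \cite{LS}).
For skew-Hermitian $\Omega$, differentiating $\nabla\Phi(\eu^{u\Omega} Y \eu^{-u\Omega}) = \eu^{u\Omega} \nabla\Phi(Y) \eu^{-u\Omega}$ gives $\nabla^2\Phi(Y)[\Omega, Y] = [\Omega, \nabla\Phi(Y)]$.
So, on matrices supported on the entries with $y_i \neq y_j$, the Hessian multiplies each entry by $(\phi_i - \phi_j)/(y_i - y_j)$.
These factors are non-negative by convexity.
Being self-adjoint, the Hessian also preserves the orthogonal complement of this subspace.
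There it is positive semi-definite and $\Psi$ is the identity.
Dropping that contribution gives \eqref{eq_convex}.
\end{proof}

Let $b(t)$ be the total variation of $G$ on $[0,t]$.
By hypothesis, $b$ is bounded, and $G(t)$ tends to a matrix $\bar{G}$.

\emph{The diagonal entries converge.}
If $\Phi$ is $\Lambda$-Lipschitz, the jump of $V$ at $t_k$ is at most $\Lambda$ times the jump of $b$ in absolute value.
By Lemma \ref{lem_convex}, $\Phi(Y(t)) + \Lambda \int_0^t b$ is then convex in $t$.
This remains true for $\Phi(Y) = y_1 + \cdots + y_j$ with $\Lambda = \sqrt{d}$.
Indeed, this function is the uniform limit of its Gaussian convolutions, which are smooth, convex, invariant, and $\sqrt{d}$-Lipschitz.
Hence $-(G_{11} + \cdots + G_{jj}) + \sqrt{d} \, b$ is non-decreasing and bounded, for each $j$.
So $G_{ii}(t)$ has a limit $\gamma_i$, and $y_i(t)/t \to -\gamma_i$.
The ordering of the $y_i$ gives $\gamma_1 = \min_i \gamma_i$.

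\emph{The limits are the eigenvalues of $\bar{G}$.}
Apply Lemma \ref{lem_convex} to the smooth, convex, Lipschitz function
\[
\Phi(Y) := \tfrac{1}{2} \tr \log\cosh (Y \otimes I - I \otimes Y) = \sum_{i<j} \log\cosh(y_i - y_j).
\]
Here $\phi_i = \sum_l \tanh(y_i - y_l)$.
If $s := y_i - y_j > 0$, then $\phi_i - \phi_j \geq \tanh s \geq 1 - \eu^{-s}$.
So the coefficient of $|G_{ij}|^2$ in \eqref{eq_convex} is at least $\mu(s) \geq \mu(C(1+t))$.
In an adapted basis, $G_{ij} = 0$ if $i \neq j$ and $y_i = y_j$.
Since $V$ is bounded and its jumps are absolutely summable, we obtain
\[
\int_0^\infty \mu(C(1+t)) \sum_{i \neq j} |G_{ij}(t)|^2 \, \du t < \infty.
\]
As $m$ is non-freezing, the off-diagonal entries tend to zero along some sequence of times tending to infinity.
Thus $\gamma_1, \ldots, \gamma_d$ are the eigenvalues of $\bar{G}$, and $\gamma_1 = \lambda_{\min}(\bar{G})$.

\emph{Conclusion.}
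Since $1/d \leq \lambda_1(\rho) \leq 1$,
\[
\frac{1}{t} \int_0^t \ip{G}{\rho} = \frac{\log \lambda_1(\rho(t)) - y_1(t)}{t} \longrightarrow \lambda_{\min}(\bar{G}).
\]
The time average of $\lambda_{\min}(S) = \lambda_{\min}(G) - \ip{G}{\rho}$ therefore tends to zero, which rules out \eqref{eq_delta}. \qed

\subsection{Proof of Statement 4}

We show that the run has finite length, following the \L{}ojasiewicz argument of \cite{AMA}.
Let $\nu := \tr(\rho S^2)$.
The mean of two numbers is at least $\mu(\infty)$ times the larger one.
With \eqref{eq_bounds}, this gives $\mu(\infty)\nu \leq \omega \leq 2\nu$.
During a step, $\dot{S}$ is scalar and $\ip{S}{\rho} = 0$.
So $\dot{\nu} = -\ip{S^2}{J_\rho S}$, and Cauchy--Schwarz with \eqref{eq_bounds} gives $|\dot{\nu}| \leq 2\norm{S}\nu$.
As $\alpha_k \leq \bar{\alpha}$, we get $\omega(t) \geq c\nu(t_k)$ on $[t_k, t_{k+1})$.

Let $f_\infty := \lim f(x_k)$ and $e_k := f(x_k) - f_\infty$.
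The Armijo rule and \eqref{eq_energy} yield
\begin{equation}
e_k - e_{k+1} \geq \tau \int_{t_k}^{t_{k+1}} \omega \, \du t \geq \tau \sqrt{c\nu(t_k)} \, \norm{x_{k+1} - x_k}. \label{eq_angle}
\end{equation}
If some $e_k = 0$, then $\omega$ vanishes from $t_k$ on, and the run is eventually constant.
Assume $e_k > 0$ for all $k$.

The function $\varphi(B) := f(BB^*/\norm{B}^2)$ is real analytic near the compact set of $B \in \mathbb{C}^{d \times d}$ with $\norm{B} = 1$ and $f(BB^*) \leq f(x_0)$.
At $B = x_k^{1/2}$, its gradient is $2S(t_k)B$, of norm $2\sqrt{\nu(t_k)}$.
\L{}ojasiewicz's inequality (see \cite{AMA}) states that near any point $B_0$ of analyticity, $|\varphi - \varphi(B_0)|^\theta \leq C\norm{\nabla\varphi}$ for some $C > 0$ and $\theta \in (0,1)$.
The cluster points of $\{x_k^{1/2}\}$ form a compact set on which $\varphi = f_\infty$.
Covering it by finitely many such neighborhoods, we get $e_k^\theta \leq C\sqrt{\nu(t_k)}$ for all large $k$.
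By concavity and \eqref{eq_angle},
\[
e_k^{1-\theta} - e_{k+1}^{1-\theta} \geq (1-\theta) e_k^{-\theta} (e_k - e_{k+1}) \geq c' \norm{x_{k+1} - x_k}.
\]
In both cases $\sum_k \norm{x_{k+1} - x_k} < \infty$, so the iterates converge.
The gradient is Lipschitz on the compact set $\{x \in \D \mid f(x) \leq f(x_0)\}$.
Statement 3 therefore applies, and the limit is a minimizer. \qed

\section{Application to Quantum State Tomography}

Say that a mean \emph{solves} a class of objectives if Algorithm \ref{alg} satisfies $f(x_k) \to f^\star$ for every objective in the class and every $x_0 \in \D_+$.

\begin{corollary} \label{cor_test}
The following are equivalent.
\begin{enumerate}
\item The mean $m$ is non-freezing.
\item It solves QST for one qubit.
\item It solves all linear objectives in all dimensions.
\end{enumerate}
A freezing mean fails on some instance of QST in every dimension $d \geq 2$, from an open set of initial points.
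\end{corollary}

\begin{proof}
Statements 2 and 3 of Theorem \ref{thm_test} show that the first property implies the other two.
Let $m$ be freezing, and take $f(x) = -\log x_{11}$ or $f(x) = -x_{11}$.
Let $v$ be a unit vector with $1/2 < |v_1|^2 < 1$.
Then $vv^*$ is not optimal.
Every unit vector $w \perp v$ has $|w_1|^2 \leq 1 - |v_1|^2 < |v_1|^2$, so \eqref{eq_stable} holds.
Statement 1 of Theorem \ref{thm_test} completes the proof.
\end{proof}

The failure does not depend on such degenerate data.
Suppose that an instance of QST has a pure minimizer at which the smallest eigenvalue of the gradient is simple.
Then the minimizer is unique, and \eqref{eq_stable} holds at all nearby pure states.
For a freezing mean, the solution is thus surrounded by stable non-optimal states.

\begin{corollary}
Every regular mean solves QST in all dimensions.
A power mean does so if and only if $p > 0$.
A Wigner--Yanase--Dyson mean does so if and only if $0 \leq \beta \leq 1$.
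\end{corollary}

\begin{proof}
The function $\fqst$ is real analytic on its domain, so Statement 4 of Theorem \ref{thm_test} covers regular means.
The logarithmic mean is covered by \cite{LRC}, and freezing means by Corollary \ref{cor_test}.
By Examples \ref{exp_power} and \ref{exp_wyd}, there are no other cases in the two families.
\end{proof}

Two cases are left open.
Theorem \ref{thm_unique} gives no counterexample for $d = 2, 3$.
For $d \geq 3$, we do not know whether every non-freezing mean solves QST; by Theorem \ref{thm_test}, a failing run would need a non-regular mean and infinite length.

\appendix

\section{Proof of Lemma \ref{lem_basic}} \label{app_basic}

For $c \geq 1$ we have $m(a,b) \leq m(ca,b) \leq c \, m(a,b)$, so $m$ is locally Lipschitz.
Let $x$ and $x'$ have eigenpairs $(\lambda_i, v_i)$ and $(\lambda_k', w_k)$.
Extend $J_x$ and $J_{x'}$ complex-linearly.
Between the orthonormal bases $\{v_i v_j^*\}$ and $\{w_k w_l^*\}$, the matrix elements of $J_x - J_{x'}$ have modulus
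\[
|m(\lambda_i, \lambda_j) - m(\lambda_k', \lambda_l')| \, |v_i^* w_k| \, |v_j^* w_l|.
\]
Since $|\lambda_i - \lambda_k'| \, |v_i^* w_k| = |v_i^*(x - x')w_k| \leq \norm{x - x'}$, these are locally $O(\norm{x - x'})$.

The vector field in \eqref{eq_flow} is thus locally Lipschitz.
It is traceless on $\D_+$, as $\tr J_\rho S = \ip{\rho}{S} = 0$.
So a unique local solution exists in $\D_+$.
By first-order perturbation theory, the right derivatives of the ordered eigenvalues of $\rho$ are the ordered eigenvalues of the compressions of $\dot{\rho}$ to the eigenspaces.
In an adapted basis, these are $-\lambda_i S_{ii}$.
Since $S$ is bounded, no eigenvalue reaches zero in finite time, and the solution is global.
Finally, $0 \leq J_\rho \leq 1$ gives $\norm{\dot{\rho}}^2 \leq \omega$, and $\tr \dot{\rho} = 0$ gives $\ip{G}{\dot{\rho}} = \ip{S}{\dot{\rho}} = -\omega$.

\section{Proof of Lemma \ref{lem_armijo}} \label{app_armijo}

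By the Armijo rule and \eqref{eq_energy},
\[
f(x_k) - f(x_{k+1}) \geq \tau \int_{t_k}^{t_{k+1}} \omega \, \du t.
\]
So $\omega$ is integrable, and the iterates lie in the compact subset $\mathcal{L} := \{x \in \D \mid f(x) \leq f(x_0)\}$ of $\dom f$.
On a compact neighborhood of $\mathcal{L}$, the gradient is bounded and $L$-Lipschitz for some $L$.
For $x \in \mathcal{L} \cap \D_+$, \eqref{eq_energy} and Cauchy--Schwarz give
\[
\norm{x(\alpha) - x}^2 \leq \alpha \ip{G}{x - x(\alpha)}, \quad \text{hence} \quad \norm{x(\alpha) - x} \leq \alpha\norm{G}.
\]
For $\alpha$ below a threshold independent of $x$, the segment from $x$ to $x(\alpha)$ lies in that neighborhood, and
\[
f(x(\alpha)) \leq f(x) - (1 - L\alpha/2) \ip{G}{x - x(\alpha)}.
\]
Such an $\alpha$ passes the test if also $L\alpha \leq 2(1-\tau)$.
Thus $\inf_k \alpha_k > 0$, and $t_k \to \infty$.

If $f(x_k) \not\to f^\star$, then by monotonicity $f(x_k) \geq f^\star + 2\delta$ for some $\delta > 0$ and all $k$.
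For a minimizer $x^\star$, convexity gives
\[
\lambda_{\min}(S(t_k)) \leq \ip{\nabla f(x_k)}{x^\star - x_k} \leq -2\delta.
\]
On $[t_k, t_{k+1})$, we have $S(t) - S(t_k) = \ip{G}{x_k - \rho(t)} I$, and $0 \leq \ip{G}{x_k - \rho(t)} \leq \int_{t_k}^{t_{k+1}} \omega \, \du t \to 0$.
This proves \eqref{eq_delta}.

\end{document}
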